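\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\title{Minimal energy flows are polynomially conditioned,\\ with exponent logarithmic in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among all ODE flows that carry one density to another, the straight-line interpolation of the Brenier map has the least kinetic energy. We ask how badly conditioned this flow can be. For densities on $[0,1]^d$ with $C^1$ norm at most $L_1$ and lower bound $L_2$, we prove that the Brenier map and its inverse are Lipschitz with constant $(3d^3L_1/L_2)^{2\lceil\log_2d\rceil+20}$. No log-concavity is assumed. Polynomial $C^k$ bounds for the velocity field follow, as does a stability constant of order $\log d\,\log(dL_1/L_2)$. The logarithm in the exponent is necessary. For a uniform source and a periodic $C^k$ target, $k\ge2$, whose values lie between fixed positive constants, we determine the worst-case exponent exactly: it is $\ell(d)/k$, where $\ell$ interpolates $\log_2$ linearly between powers of two. For the Knothe--Rosenblatt map the corresponding exponent is $(d-1)/k$.
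\end{abstract}

\section{Introduction}

A probability density $\pi$ can be transformed into another density $\rho$ by moving samples along the solutions of
\begin{equation}\label{eq:ODE}
\tfrac{d}{dt}X_f(x,t)=f(X_f(x,t),t),\qquad X_f(x,0)=x,
\end{equation}
up to time $t=1$. Many velocity fields $f$ accomplish this. How hard a given one is to approximate, and how much an approximation error matters, depends on the size of its derivatives.

\citet{MRZ} select velocity fields by a minimal energy regularization, which penalizes acceleration. The minimizers of their objective move each point along the segment $T_t(x)=(1-t)x+tT(x)$, for a transport map $T$. Two maps appear in their analysis, in different roles. The Brenier map is used for the existence of a minimizer (their Theorem 3.12), and it gives the least kinetic energy overall. The quantitative theory instead uses the Knothe--Rosenblatt (KR) map, which has an explicit formula. For densities on $[0,1]^d$ with $C^k$ norm at most $L_1$ and lower bound $L_2$, their Theorem 4.12 bounds the KR velocity field by
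\begin{equation}\label{eq:MRZ}
\|f\|_{C^k}\le C_{k,d}\,(L_1/L_2)^{\beta_dk^{d+3}} .
\end{equation}

This division raises two questions. First, is the flow of least energy also polynomially conditioned in $L_1/L_2$? The available regularity theory does not give such a bound. Second, if it is, how does the degree of the polynomial grow with $d$, and which of the two flows is better conditioned? We show that the answer to the first question is yes. The degree is logarithmic in $d$ for the Brenier map, whereas it is at least linear in $d$ for the KR map.

\subsection{Contributions}

Write $\kappa=L_1/L_2$, and set
\begin{equation}\label{eq:ell}
\ell(d)=j-1+d/2^j\qquad\text{for }2^j\le d\le2^{j+1}.
\end{equation}
Thus $\ell(2)=1$, $\ell(3)=3/2$, $\ell(4)=2$, $\ell(5)=9/4$, and $\log_2d-1<\ell(d)\le\log_2d$.

\begin{itemize}
\item \textit{Polynomial conditioning.} The Brenier map and its inverse have Lipschitz constant at most $(3d^3\kappa)^{2\lceil\log_2d\rceil+20}$ (Theorem~\ref{thm:main}). The bound uses one derivative of the densities and holds up to the boundary of the cube.

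\item \textit{Regularity and stability of the velocity field.} The minimal energy field satisfies an analogue of \eqref{eq:MRZ} with exponent $O(k\log d)$. This holds in the interior of the cube, and globally under a compatibility condition at the boundary (Theorem~\ref{thm:Ck}). Uniform errors in the field are amplified by a factor of only $O(\log d\,\log(d\kappa))$ (Corollary~\ref{cor:stab}).

\item \textit{The exact exponent.} For a uniform source and targets between fixed positive constants, the Lipschitz constant can be as large as $\|\rho\|_{C^k}^{\ell(d)/k-\eps}$ (Theorem~\ref{thm:lower}). Under the same compatibility condition, and for $k\ge2$, it is at most $C\|\rho\|_{C^k}^{\ell(d)/k+\eps}$ (Theorem~\ref{thm:upper}).

\item \textit{Separation from triangular maps.} In that class the KR exponent is $(d-1)/k$. There are densities with $\kappa$ polynomial in $d$ whose KR map has Lipschitz constant at least $2^{d-1}$, while that of the Brenier map is $d^{O(\log d)}$ (Proposition~\ref{prop:KR}).
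\end{itemize}

\subsection{Related work}

The Lipschitz constant that we estimate is finite by \citet{Caf90} and \citet{CE}. The closest quantitative result is due to \citet{FJM}. They prove that interior $C^{2,\alpha}$ norms for the Monge--Amp\`ere equation are polynomial in the H\"older norm of the right-hand side, and that the dependence can be superlinear; see also \citet{CO}. Their exponent depends on the upper and lower bounds of the right-hand side, so it does not yield a polynomial in $\kappa$. Our exponents do not depend on those bounds. Pogorelov's maximum principle for the largest eigenvalue can also be applied on the torus, but in its standard form it gives a bound exponential in $\|\log\rho\|_{C^2}$.

Explicit bounds are known under convexity hypotheses, beginning with \citet{Caf00}; recent examples are \citet{CFS} and \citet{AF}. \citet{Gw} allows a convexity defect in the target and obtains a dimension-free bound that is exponential in the defect. \citet{TRZM} express optimal time schedules for straight-line flows in terms of the extreme eigenvalues of $\nabla T$. Theorem~\ref{thm:main} bounds these eigenvalues in terms of the densities.

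Several of our tools come from earlier work. The diffusion operator in Section~\ref{sec:cond} is studied by \citet{Kol}, and $L^p$ arguments for Brenier maps appear in \citet{DPS}. The quantity $\det(I+D^2u)$ is used as a subsolution by \citet{Yuan}, for a constant right-hand side. Our lower bound nests affine copies of one building block, in the spirit of the self-similar examples of \citet{Wang} and \citet{FJM}. The mean value inequality in the appendix belongs to the theory of \citet{CG}. The new ingredients are an energy estimate for the whole family $\det(I+D^2u/s)$ that involves only first derivatives of the densities, and the halving arguments that produce $\log_2d$.

\section{Preliminaries}

\subsection{Notation and definitions}

\noindent{\bf Norms and derivatives.} Throughout, $d\ge2$ and $Q=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|$ for the operator norm of a linear or multilinear map. We set $\|g\|_{C^k}=\max_{j\le k}\sup_x\|D^jg(x)\|$. Subscripts on scalar functions, as in $u_{ij}$, denote partial derivatives. We write $u^{ij}$ for the entries of $(D^2u)^{-1}$, and we sum over repeated indices in differential expressions.

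\medskip
\noindent{\bf Reflection.} A density on $Q$ is extended to $\R^d$ so as to be even and $2$-periodic in each variable. A $C^1$ density has a Lipschitz extension. We call a $C^k$ density \emph{compatible} if its extension is $C^k$. This holds, for example, if near each face the density does not depend on the normal variable.

\subsection{Problem setup}

\begin{assumption}\label{ass}
For some $k\ge1$, the probability densities $\pi,\rho$ on $Q$ have $C^k$ norm at most $L_1$ and are bounded below by $L_2>0$.
\end{assumption}

This is the setting of \eqref{eq:MRZ}, except that we allow $k=1$. Note that $L_2\le1\le L_1$.

We use the following result of \citet{CE}. Given positive, H\"older continuous, $2\Z^d$-periodic densities of equal mean, there is a convex $u\in C^2(\R^d)$, unique up to a constant, such that $u-|x|^2/2$ is periodic and $T=\nabla u$ pushes $\pi$ forward to $\rho$. It satisfies
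\begin{equation}\label{eq:MA}
\log\det D^2u=W(T)-V,\qquad V=-\log\pi,\quad W=-\log\rho .
\end{equation}
It is smooth if the densities are, and its Legendre transform solves the problem with $\pi$ and $\rho$ exchanged.

Convexity gives $u_i(x)\le\frac12(u(x+2e_i)-u(x))=x_i+1$, and similarly $u_i(x)\ge x_i-1$. Hence
\begin{equation}\label{eq:disp}
|T(x)-x|\le\sqrt d .
\end{equation}
For reflected densities, uniqueness makes $u-|x|^2/2$ even in each variable, so $u_i(x)=x_i$ whenever $x_i\in\Z$. As $u_i$ increases with $x_i$, the map $T$ preserves every unit cube of the integer grid. Its restriction to $Q$ is therefore the map of \citet{Bre} from $\pi$ to $\rho$. We make no other use of evenness, so all our upper bounds also hold on the flat torus.

Each $T_t$ is the gradient of a uniformly convex $C^2$ function, and hence a diffeomorphism of $\R^d$. The \emph{minimal energy field} is defined on $\R^d\times[0,1]$ by
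\begin{equation}\label{eq:f}
f(T_t(x),t)=T(x)-x .
\end{equation}
Its trajectories have zero acceleration, and it minimizes kinetic energy among all fields that carry $\pi$ to $\rho$ \citep{BB}.

\section{Conditioning of the Brenier map}\label{sec:cond}

We estimate $A=D^2u$ through the determinants
\[
J_s=\det(I+A/s),\qquad s>0 .
\]
Up to a constant factor, $J_s$ is the Jacobian determinant of the flow at time $t=1/(1+s)$. Large values of $J_s$ will turn out to occur mostly where no eigenvalue of $A$ is much larger than $s$. As a result, multiplying $s$ by a fixed polynomial in $d$ and $\kappa$ essentially halves the logarithm of $\|J_s\|_{L^p}$. This has to be done $\log_2d$ times.

In the lemmas of this section, $\pi$ and $\rho$ are smooth and periodic with mean one. They take values in $[L_2,L_1]$ and have gradients bounded by $L_1$, so that $|\nabla V|,|\nabla W|\le\kappa$. Integrals are over $\R^d/2\Z^d$, with $dx$ and $d\pi=\pi\,dx$ normalized to be probability measures.

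\subsection{Energy estimates}

\begin{lemma}\label{lem:sub}
Let $u$ be any smooth function with $A=D^2u>0$. Let $s\ge0$, $B=(A+sI)^{-1}$ and $F=\log\det(A+sI)$. Then
\[
u^{ij}F_{ij}\ge B^{ij}(\log\det A)_{ij},\qquad \partial_iB^{ij}=-B^{ij}F_i .
\]
\end{lemma}

\begin{proof}
We have $F_l=B^{ij}u_{ijl}$ and $\partial_iB^{ij}=-B^{im}u_{mli}B^{lj}$, which gives the second claim. For the first, rotate coordinates so that $A=\diag(\lambda_i)$ at a given point. Differentiating $F$ and $\log\det A$ twice, the fourth derivatives of $u$ cancel and
\[
u^{ij}F_{ij}-B^{ij}(\log\det A)_{ij}
=\sum_{i,j,l}\frac{u_{ijl}^2}{\lambda_i(\lambda_l+s)}\Big(\frac1{\lambda_j}-\frac1{\lambda_j+s}\Big)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:energy}
Let $s,p\ge1$ and $H=\log J_s-W(T)$. Let $\E$ denote expectation under the probability measure proportional to $e^{pH}d\pi$, and write $|z|_*^2=z\cdot A^{-1}z$. Then
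\[
\E|\nabla H|_*^2\le2\kappa^2s,\qquad \E\tr A\le6dp^2\kappa^2s .
\]
\end{lemma}

\begin{proof}
Put $\xi=\nabla V$ and $\eta=(\nabla W)\circ T$, and take $B,F$ as in Lemma~\ref{lem:sub}. Then $F-\log J_s$ is constant, so $\nabla F=\nabla H+A\eta$.

{\bf Step 1.} We derive a differential inequality for $H$. Let $\cL\phi=u^{ij}\phi_{ij}-\eta\cdot\nabla\phi$. By \eqref{eq:MA} we have $\nabla\log\det A=A\eta-\xi$. Together with Lemma~\ref{lem:sub} for $s=0$, this gives
\[
\pi\,\cL\phi=\operatorname{div}(\pi A^{-1}\nabla\phi),\qquad \cL u_i=-V_i .
\]
Below, $D^2W$ is evaluated at $T$. The chain rule gives
\[
\cL(W(T))=\tr(A\,D^2W)-\xi\cdot\eta .
\]
Differentiating \eqref{eq:MA} twice and applying Lemma~\ref{lem:sub} gives
\[
\cL F\ge\tr(ABA\,D^2W)-\tr(B\,D^2V).
\]
We subtract and use $A-ABA=sAB$. With $Z=\xi+s\eta$, the result is
\begin{equation}\label{eq:LH}
\cL H\ge-B^{ij}\partial_iZ_j+\xi\cdot\eta .
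\end{equation}

{\bf Step 2.} We multiply \eqref{eq:LH} by $e^{pH}\pi$ and integrate by parts on both sides. By Lemma~\ref{lem:sub},
\[
\partial_i\big(e^{pH}\pi B^{ij}\big)=e^{pH}\pi\,\big[B\big((p-1)\nabla H-\xi-A\eta\big)\big]_j .
\]
Therefore
\[
p\,\E|\nabla H|_*^2\le-(p-1)\,\E[Z\cdot B\nabla H]+\E\big[Z\cdot B(\xi+A\eta)-\xi\cdot\eta\big].
\]
Since $B(A+sI)=I$, the last integrand equals $\xi\cdot B\xi+s\,\eta\cdot BA\eta$, which is at most $2\kappa^2s$. Since $\|A^{1/2}B\|\le1/(2\sqrt s)$ and $|Z|\le2\kappa s$, we also have $|Z\cdot B\nabla H|\le\kappa\sqrt s\,|\nabla H|_*$. Thus $Y=(\E|\nabla H|_*^2)^{1/2}/(\kappa\sqrt s)$ satisfies $pY^2\le(p-1)Y+2$. This forces $Y^2\le2$, which is the first claim.

{\bf Step 3.} Let $m=\E\tr A$. We have $\tr A=d+\operatorname{div}(T-x)$ and $|\nabla H|^2\le\tr A\,|\nabla H|_*^2$. Integration by parts, \eqref{eq:disp} and Step 2 give
\[
m=d-\E[(T-x)\cdot(p\nabla H-\xi)]\le d+\kappa\sqrt d+p\kappa\sqrt{2dsm}
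\le d+\kappa\sqrt d+\frac m2+dp^2\kappa^2s .
\]
The second claim follows.
\end{proof}

\subsection{The Lipschitz bound}

\begin{lemma}\label{lem:halve}
Let $p\ge1$, $K=14dp^2\kappa^2$ and $n=\lceil\log_2d\rceil$. Then $\|J_{K^n}\|_{L^p(\pi)}\le4\kappa^2K$.
\end{lemma}

\begin{proof}
Fix $s\ge1$ and let $U=\{\tr A\le(K-2)s\}$. By Lemma~\ref{lem:energy} and Markov's inequality, $U$ carries at least half of the measure $(\rho(T)J_s)^p\,d\pi$. Since $L_2\le\rho\le L_1$,
\[
\|J_s\|_{L^p(\pi)}\le2\kappa\,\|1_UJ_s\|_{L^p(\pi)} .
\]
On $U$, every eigenvalue $\lambda$ of $A$ satisfies $1+\lambda/s\le K$ and $(1+\lambda/s)^2\le1+K\lambda/s$. Hence $J_s\le K^d$ and $J_s^2\le J_{s/K}$ on $U$. By Jensen's inequality, the numbers $N_j=\|J_{K^j}\|_{L^p(\pi)}/(2\kappa)^2$ thus satisfy
\[
N_0\le K^d,\qquad N_j\le N_{j-1}^{1/2}\quad(j\ge1).
\]
It follows that $N_n\le K^{d/2^n}\le K$.
\end{proof}

\begin{theorem}\label{thm:main}
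Under Assumption~\ref{ass}, the Brenier map satisfies $\Lambda^{-1}I\le\nabla T\le\Lambda I$ everywhere, where
\begin{equation}\label{eq:Lambda}
\Lambda=(3d^3\kappa)^{2\lceil\log_2d\rceil+20}.
\end{equation}
\end{theorem}

\begin{proof}
By symmetry in $\pi$ and $\rho$, it suffices to prove the upper bound. We may also assume that the periodic densities are smooth. Indeed, mollification preserves the bounds on their values and gradients. Once the Hessians of the mollified problems are uniformly bounded, a subsequence of the normalized potentials converges in $C^1$, and the limit is $u$ by uniqueness.

Take $n$ and $K$ as in Lemma~\ref{lem:halve} with $p=dn$, and let $s=K^n$. Write $\max\|A\|=sY$, where we may assume $Y\ge1$. We pass from $L^p$ to $L^\infty$ by Moser iteration for $\psi=e^H=\rho(T)J_s$.

Since $|\nabla H|^2\le sY|\nabla H|_*^2$, the first estimate of Lemma~\ref{lem:energy} and $L_2\le\pi\le L_1$ give
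\[
\int|\nabla\psi^q|\,dx\le q\kappa^2s\sqrt{2Y}\int\psi^q\,dx\qquad\text{for every }q\ge1 .
\]
Let $\chi=d/(d-1)$. A periodic function $\phi\ge0$ is bounded on each coordinate circle by the mean of $\phi+|\nabla\phi|$ over that circle. The Loomis--Whitney inequality then gives $\|\phi\|_{L^\chi}\le\|\phi\|_{L^1}+\|\nabla\phi\|_{L^1}$ with respect to $dx$. Consequently
\[
\|\psi\|_{L^{\chi q}}\le\big(3q\kappa^2s\sqrt Y\big)^{1/q}\|\psi\|_{L^q}.
\]
We iterate with $q=p\chi^j$, $j\ge0$. Using $\sum_j\chi^{-j}=d$, $\sum_jj\chi^{-j}=d(d-1)$ and $\chi^{d-1}\le3$, we obtain
\[
\|\psi\|_{L^\infty}\le\big(9p\kappa^2s\sqrt Y\big)^{1/n}\|\psi\|_{L^p}\le9p\kappa^2K\sqrt Y\,\|\psi\|_{L^p}.
\]
Now $Y\le\|J_s\|_{L^\infty}\le\|\psi\|_{L^\infty}/L_2$ and $\|\psi\|_{L^p}\le L_1\kappa\|J_s\|_{L^p(\pi)}$. Lemma~\ref{lem:halve} yields
\[
\sqrt Y\le36p\kappa^6K^2\le K^5 .
\]
Hence $\|A\|\le K^{n+10}$, and $K\le14d^5\kappa^2\le(3d^3\kappa)^2$.
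\end{proof}

\section{Regularity and stability of the velocity field $f$}

Higher derivatives cost only further powers of $\Lambda$. A global bound of arbitrary order needs some hypothesis at the boundary, since the Brenier map between smooth densities on a square need not be $C^3$ \citep{Jh}.

\begin{theorem}\label{thm:Ck}
Let Assumption~\ref{ass} hold. For $x$ in the interior of $Q$, let $\mu=\max\{\kappa,1/\operatorname{dist}(x,\partial Q)\}$. Then for $1\le j\le k$ and $t\in[0,1]$,
\[
\|D^jT(x)\|+\|D^jf(T_t(x),t)\|\le C_{k,d}\,(\mu\Lambda^2)^{4j}.
\]
If $\pi$ and $\rho$ are compatible, one may take $\mu=\kappa$. In that case $\|f\|_{C^k(Q\times[0,1])}\le C_{k,d}\,\kappa^{Ck\log d}$ with an absolute constant $C$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We bound the derivatives of $T$. Set $M=\mu\Lambda^2$ and $h=1/(2\mu^2\Lambda^3)$. Let $\tilde u$ be $u$ minus its tangent plane at $x$. By Theorem~\ref{thm:main}, the set $\Sigma=\{\tilde u<h\}$ lies between the balls about $x$ of radii $1/M$ and $1/(\mu\Lambda)$. In both cases of the theorem, $V$ is $C^k$ on $\Sigma$ and $W$ is $C^k$ on a convex set containing $T(\Sigma)$. Their $j$th derivatives are bounded by $C_j\kappa^j$ for $1\le j\le k$.

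By John's lemma there is an affine map $\Phi$ such that $\Phi^{-1}(\Sigma)$ lies between the centered balls of radii $1$ and $d$. Its linear part $P$ satisfies $\|P\|\le1/(\mu\Lambda)$ and $\|P^{-1}\|\le dM$, so that $h\|P^{-1}\|\le d/\mu$. The function $v=\tilde u\circ\Phi/h$ solves, for a constant $c$,
\[
\log\det D^2v(z)=c+W\big(T(x)+hP^{-\top}\nabla v(z)\big)-V(\Phi(z)).
\]
The right-hand side is $2$-Lipschitz in $z$, because $\kappa\Lambda\|P\|\le1$. Since $\min v=0$ and $v=1$ on the boundary, comparison with paraboloids then bounds its absolute value by $C_d$. By Alexandrov's estimate, $\Phi^{-1}(x)$ has distance at least $c_d>0$ from the boundary. The interior estimate of \citet{Caf90}, see \citet[Theorem 4.42]{Fig}, bounds $v$ in $C^{2,1/2}$ on a ball of radius $c_d/2$ about this point, by a constant depending only on $d$.

As a function of $(z,\nabla v)$, the right-hand side has derivatives of orders $1,\dots,k$ bounded by $C_{k,d}$. Schauder estimates therefore bound $v$ in $C^{k+1}$ on a smaller ball. Scaling back gives $\|D^jT(x)\|\le C_{k,d}\,hM^{j+1}\le C_{k,d}M^j$.

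{\bf Step 2.} We bound the derivatives of $f$. In the coordinates $(x,t)$, the spatial and time derivatives at $(T_t(x),t)$ act as
\[
(\nabla T_t)^{-1}\nabla_x\qquad\text{and}\qquad\partial_t-(T-x)\cdot(\nabla T_t)^{-1}\nabla_x .
\]
By \eqref{eq:f}, each derivative of $f$ is thus a fixed polynomial in $t$ and the entries of $T-x$, $(\nabla T_t)^{-1}$ and $D^iT$. Give these quantities the weights $0,0,1$ and $i$, so that a monomial of weight $w$ is $O(M^w)$. Each of the two operators raises the weight by at most $4$, which proves the claim.
\end{proof}

The stability estimate of \citet[Theorem 5.1]{MRZ} contains the exponential of the Lipschitz constant of $f$. For the minimal energy field, Theorem~\ref{thm:main} and the one-sided form of Gr\"onwall's inequality give a logarithmic constant.

\begin{corollary}\label{cor:stab}
Let Assumption~\ref{ass} hold, and let $g:\R^d\times[0,1]\to\R^d$ be continuous and uniformly Lipschitz in space. Then the $\infty$-Wasserstein distance satisfies
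\[
\mathcal W_\infty\big(X_g(\cdot,1)_\sharp\pi,\rho\big)\le(1+\log\Lambda)\,\|f-g\|_{C^0},
\]
where $\log\Lambda=(2\lceil\log_2d\rceil+20)\log(3d^3\kappa)$.
\end{corollary}

\begin{proof}
The spatial Jacobian of $f$ is the symmetric matrix $(A-I)((1-t)I+tA)^{-1}$. Its eigenvalues are at most $a(t)=(\Lambda-1)/(1+t(\Lambda-1))$. So $e(t)=|X_f(x,t)-X_g(x,t)|$ satisfies $e'\le ae+\|f-g\|_{C^0}$ almost everywhere, and
\[
e(1)\le\|f-g\|_{C^0}\int_0^1\frac{\Lambda\,dt}{1+t(\Lambda-1)}=\frac{\Lambda\log\Lambda}{\Lambda-1}\|f-g\|_{C^0}\le(1+\log\Lambda)\|f-g\|_{C^0}.
\]
Coupling the two flows through their initial point finishes the proof.
\end{proof}

\section{The exact exponent}

In this section $\pi\equiv1$. The Legendre transform $w$ of $u$ then satisfies
\[
\det D^2w=\rho,\qquad T=(\nabla w)^{-1},\qquad\Lip(T)=\max\|(D^2w)^{-1}\| .
\]

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
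Let $k\ge1$ and $\eps>0$. There are a constant $c_0$ and a sequence of smooth probability densities $\rho$ on $Q$, equal to $1$ near $\partial Q$ and with $c_0^{-1}\le\rho\le c_0$, along which $\|\rho\|_{C^k}\to\infty$ and
\[
\Lip(T)\ge\|\rho\|_{C^k}^{\ell(d)/k-\eps}.
\]
\end{theorem}

The idea is simplest when $d$ is a power of two. Features of width $\delta$ in half of the coordinates can flatten $w$ by a factor $\delta$ in the other half, while $\det D^2w$ stays of order one. The flattened coordinates contain no fine features yet. We can therefore repeat the construction among them, $\log_2d$ times in all.

\begin{proof}
Translate $Q$ so that it is centered at the origin, and fix $M>1$.

{\bf Step 1.} We construct one building block for each $m\in\{2,\dots,d\}$. Set $\theta_i=\min\{1,\max\{0,i-m/2\}\}$ for $1\le i\le m$, so that $\theta_1=0$ and $\sum_i\theta_i=m/2$. Fix smooth functions $g_1,g_2,\sigma$ of one variable with the following properties:
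\begin{itemize}
\item $g_1(r)=r$ on $[0,1]$, and $g_1'>0$, $g_1\le2$ on $[0,\infty)$;
\item $g_2=0$ on $[0,1]$, $0\le g_2'\le1/2$, and $g_2(2)>0$;
\item $\sigma$ is convex, and $\sigma(r)=\max\{r,0\}$ for $|r|\ge1$.
\end{itemize}
For $(\xi,z)\in\R^m\times\R^{d-m}$ let $\omega(\xi)=\int_0^{|\xi|}g_1$ and $\zeta(z)=\int_0^{|z|}g_2$, and define
\[
\phi(\xi)=2+M^{-1}\omega(M^{\theta_1}\xi_1,\dots,M^{\theta_m}\xi_m),\qquad
\beta(\xi,z)=\sigma\big(\phi(\xi)-\tfrac12|\xi|^2-\zeta(z)\big).
\]
Then $D^2\phi>0$, $D^2\zeta\le I/2$ and $2\le\phi\le2+2|\xi|$. The last bound shows that $\beta=\phi-|\xi|^2/2$ on the unit ball. It also shows that $\beta$ is supported in an open centered ball whose radius $R>1$ is \emph{independent of $M$} and $m$.

Let $\Delta$ be a diagonal matrix with entries in $[0,1]$, the first $m$ of which equal $1$. As $\sigma''\ge0$ and $0\le\sigma'\le1$,
\begin{equation}\label{eq:block}
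I+\Delta\,D^2\beta\,\Delta\ge\big((1-\sigma')I+\sigma'D^2\phi\big)\oplus\tfrac12I\ge c_{d,M}I,\qquad c_{d,M}>0 .
\end{equation}

{\bf Step 2.} We describe how a block is inserted. Call a smooth $w$ with $D^2w>0$ \emph{$m$-admissible} if it equals $\text{const}+\frac12\sum_ia_iy_i^2$ on an ellipsoid $\mathcal E=\{\sum_iy_i^2/r_i^2\le1\}$, where
\[
\prod_ia_i=1,\qquad a_ir_i^2=a_1r_1^2\ \ (i\le m),\qquad a_ir_i^2\ge a_1r_1^2\ \ (i>m).
\]
Such a function is also $(m-1)$-admissible. An \emph{$m$-step} replaces it by
\[
w'(y)=w(y)+a_1r_1^2R^{-2}\,\beta(Ry_1/r_1,\dots,Ry_d/r_d).
\]
This changes $w$ only on a compact subset of the interior of $\mathcal E$. On $\mathcal E$ we have
\begin{equation}\label{eq:newdet}
\det D^2w'(y)=\det\big(I+\Delta\,D^2\beta(Ry_1/r_1,\dots,Ry_d/r_d)\,\Delta\big),\qquad \Delta_{ii}^2=\frac{a_1r_1^2}{a_ir_i^2}.
\end{equation}
The matrix in \eqref{eq:newdet} is $\diag(a)^{-1/2}D^2w'\diag(a)^{-1/2}$, so $D^2w'>0$ by \eqref{eq:block}. The formula for $\beta$ on the unit ball shows that $w'$ is again $m$-admissible, with
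\[
(a_i',r_i')=\big(M^{2\theta_i-1}a_i,\ M^{-\theta_i}r_i/R\big)\ \ (i\le m),\qquad
(a_i',r_i')=(a_i,\ r_i/R)\ \ (i>m).
\]
The determinant \eqref{eq:newdet} lies in $[c_0^{-1},c_0]$ for some $c_0=c_0(d,M)$, and its $j$th derivatives are at most $C_{j,d,M}(\min_ir_i)^{-j}$. These constants do not deteriorate with the number of steps, since at each point the final determinant is either $1$ or is given by \eqref{eq:newdet} for a single step.

{\bf Step 3.} We choose the number of steps of each type. Define $t_i=0$ for $i>d$ and, recursively,
\[
t_i=1+\tfrac12(t_{2i-1}+t_{2i}),\qquad i=d,d-1,\dots,2 .
\]
Downward induction gives $t_i\ge t_{i+1}$. Unrolling the recursion gives $t_2=\sum_{i=2}^d2^{1-\lceil\log_2i\rceil}=\ell(d)$.

Let $N$ be a positive integer for which all $Nt_i$ are integers. Start from $w=|y|^2/2$ with $r_i=1/3$. For $m=d,d-1,\dots,2$ in turn, perform $N(t_m-t_{m+1})$ $m$-steps. There are $N\ell(d)$ steps in total, so that finally $a_1=M^{-N\ell(d)}$.

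A coordinate $i\ge2$ has $\theta_i=1/2$ if $m=2i-1$, has $\theta_i=1$ if $i\le m\le2i-2$, and loses no power of $M$ in the other steps. The total power of $M$ lost by $r_i$ is thus
\[
N\big(\tfrac12(t_{2i-1}-t_{2i})+t_i-t_{2i-1}\big)=N .
\]
Hence all radii remain at least $\frac13(R^{\ell(d)}M)^{-N}$.

The final map $\nabla w$ is a diffeomorphism that equals the identity for $|y|\ge1/3$. Therefore $\rho=\det D^2w$ is a probability density on $Q$, and $T=(\nabla w)^{-1}$ is the Brenier map from the uniform density to $\rho$. We have shown that
\[
\Lip(T)\ge M^{N\ell(d)},\qquad\|\rho\|_{C^k}\le C_{k,d,M}\,(R^{\ell(d)}M)^{Nk}.
\]
Choose $M$ so large that $\ell(d)\log M/(k\log(R^{\ell(d)}M))>\ell(d)/k-\eps$, and let $N\to\infty$. Then $\|\rho\|_{C^k}\to\infty$ by Theorem~\ref{thm:main}, and the claim follows.
\end{proof}

In particular, the optimal exponent $\alpha$ in an estimate $\Lip(T)\le C_{k,d}\,\kappa^\alpha$ under Assumption~\ref{ass} satisfies
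\begin{equation}\label{eq:alpha}
\ell(d)/k\le\alpha\le2\lceil\log_2d\rceil+20 .
\end{equation}
It is of order $\log d$ for every fixed $k$.

\subsection{Upper bound}

The construction above is optimal in its class, however large $c_0$ is.

\begin{theorem}\label{thm:upper}
Let $k\ge2$, $c_0\ge1$ and $\eps>0$. There is a constant $C=C(d,k,c_0,\eps)$ such that for every compatible $C^k$ probability density $\rho$ with $c_0^{-1}\le\rho\le c_0$,
\[
\Lip(T)\le C\,\|\rho\|_{C^k}^{\ell(d)/k+\eps}.
\]
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:main}, we may assume that the periodic density $\rho$ is smooth. Interpolation between $C^0$ and $C^k$ gives $\|D^2\log\rho\|\le C\|\rho\|_{C^k}^{2/k}$. It therefore suffices to take an arbitrary sequence of smooth periodic densities with
\[
c_0^{-1}\le\rho\le c_0,\qquad\|D^2\log\rho\|\le\delta^{-2},\qquad\delta\to0,
\]
and to prove that $\Lip(T)\le\delta^{-\ell(d)-o(1)}$ along a subsequence. Constants below depend only on $d$ and $c_0$.

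{\bf Step 1.} We compare the shape of $w$ at two scales. Choose $y_0$ with $\|(D^2w(y_0))^{-1}\|=\Lip(T)$. Let $\tilde w$ be $w$ minus its tangent plane at $y_0$, and let $S_h=\{\tilde w<h\}$. Denote by $r_1(h)\ge\dots\ge r_d(h)$ the semi-axes of the John ellipsoid of $S_h$.

By \eqref{eq:disp} for $\nabla w$, the set $S_1$ has diameter at most $C$. Its volume is comparable to $1$ by \eqref{eq:S1}, so every $r_i(1)$ is comparable to $1$. For $h'\le h$, convexity gives $(h'/h)(S_h-y_0)\subset S_{h'}-y_0\subset S_h-y_0$. Hence
\begin{equation}\label{eq:nest}
\frac{h'}{d\,h}\,r_i(h)\le r_i(h')\le d\,r_i(h).
\end{equation}

Fix $h>0$, and let $s=h/\delta^2$ and $\cJ=\det(D^2w+sI)$. By Lemma~\ref{lem:sub},
\[
w^{ij}(\log\cJ)_{ij}\ge-\frac d{s\delta^2}=-\frac dh .
\]
Since $w^{ij}\tilde w_{ij}=d$, the function $\psi=\exp(\log\cJ+\tilde w/h)$ satisfies $w^{ij}\psi_{ij}\ge0$. Lemmas~\ref{lem:mv} and~\ref{lem:avg} now give
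\[
\sup_{S_{h/2}}\cJ\le C\prod_i\Big(1+\frac{r_i(h)^2}{\delta^2}\Big).
\]
We bound the supremum from below in two ways. Averaging over $S_{h'}$, for $h'\le h/2$, and using Lemma~\ref{lem:avg} again, we get
\begin{equation}\label{eq:two}
\prod_i\Big(1+\frac h{h'}\frac{r_i(h')^2}{\delta^2}\Big)\le C\prod_i\Big(1+\frac{r_i(h)^2}{\delta^2}\Big).
\end{equation}
Evaluating $\cJ=\rho\det(I+s(D^2w)^{-1})$ at $y_0$, we get
\begin{equation}\label{eq:point}
\frac h{\delta^2}\Lip(T)\le C\prod_i\Big(1+\frac{r_i(h)^2}{\delta^2}\Big).
\end{equation}

{\bf Step 2.} We pass to a logarithmic limit. By \eqref{eq:nest} and a diagonal argument, along a subsequence the limits
\[
b_i(\tau)=\lim\frac{\log(r_i(\delta^\tau)/\delta)}{\log(1/\delta)}
\]
exist for all $\tau\ge0$. Each $b_i$ is nonincreasing and $1$-Lipschitz, with $b_i(0)=1$. Writing $x_+=\max\{x,0\}$, inequality \eqref{eq:two} becomes
\begin{equation}\label{eq:trop}
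\sum_i\Big(b_i(\tau')+\frac{\tau'-\tau}2\Big)_+\le\sum_ib_i(\tau)_+=:G(\tau),\qquad0\le\tau<\tau'.
\end{equation}

{\bf Step 3.} We bound the time $\tau_i=\sup\{\tau:b_i(\tau)>0\}$ at which the $i$th axis reaches the scale $\delta$. Let $m(\tau)$ be the number of $i$ with $\tau_i>\tau$, and let
\[
\Psi(\tau)=\int_\tau^\infty m=\sum_i(\tau_i-\tau)_+ .
\]
By \eqref{eq:trop}, $G(\tau')+m(\tau')(\tau'-\tau)/2\le G(\tau)$. Thus $G'\le-m/2$ almost everywhere, and so $\Psi\le2G$. In particular $\Psi(0)\le2d$. On the other hand, $b_i(\tau)_+\le\min\{1,(\tau_i-\tau)_+\}$, which sums to $G(\tau)\le\Psi(\tau)-\Psi(\tau+1)$. Together these give
\[
\Psi(\tau+1)\le\tfrac12\Psi(\tau).
\]
With $j$ as in \eqref{eq:ell}, we conclude that for every $i$,
\[
\tau_i\le j+1+\Psi(j+1)\le j+1+d/2^j=\ell(d)+2 .
\]
For $h=\delta^{\ell(d)+2}$, the right-hand side of \eqref{eq:point} is therefore $\delta^{-o(1)}$. Its left-hand side is $\delta^{\ell(d)}\Lip(T)$.
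\end{proof}

\subsection{Triangular transports}

Let $T^\Delta$ be the KR map from the uniform density to $\rho$. Its inverse $U$ is triangular, and $U_i(y)$ is the distribution function of $y_i$ under $\rho$, conditional on $y_1,\dots,y_{i-1}$.

\begin{proposition}\label{prop:KR}
Let $k\ge1$. If $\rho$ is a compatible $C^k$ probability density with $c_0^{-1}\le\rho\le c_0$, then $\Lip(T^\Delta)\le C_{d,k,c_0}\|\rho\|_{C^k}^{(d-1)/k}$. Conversely, for every $\delta\in(0,1]$ there is a smooth compatible probability density with
\[
e^{-1}\le\rho\le e,\qquad\|\rho\|_{C^k}\le C_k\delta^{-k},\qquad\Lip(T^\Delta)\ge(4d\delta)^{1-d},
\]
where $C_k$ does not depend on $d$.
\end{proposition}

\begin{proof}
The triangular matrix $\nabla U$ has diagonal entries in $[c_0^{-2},c_0^2]$. By interpolation, its other entries are at most $C\|\rho\|_{C^1}\le C\|\rho\|_{C^k}^{1/k}$. Cramer's rule gives the upper bound.

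For the converse, center $Q$ at the origin. Fix $b\in C_c^\infty((-\frac12,\frac12))$ with $|b'|\le1$, $b(0)=\frac14$, $b'(0)=0$ and $b''(0)=-1$. Let $U_1(y)=y_1$ and, for $i\ge2$,
\[
U_i(y)=y_i+\tfrac1d\,b(y_i)\,b'(y_{i-1}/\delta).
\]
This is a monotone triangular diffeomorphism of $Q$, so it is the inverse KR map of
\[
\rho=\det\nabla U=\prod_{i=2}^d\Big(1+\tfrac1d\,b'(y_i)\,b'(y_{i-1}/\delta)\Big).
\]
This density is compatible and lies in $[e^{-1},e]$. Its logarithm is a sum of $d-1$ terms whose $j$th derivatives are at most $C_j\delta^{-j}/d$, which gives the $C^k$ bound. Finally, $\nabla U(0)$ is bidiagonal, with $1$ on the diagonal and $-1/(4d\delta)$ below it. The $(d,1)$ entry of its inverse is $(4d\delta)^{1-d}$.
\end{proof}

For $\delta=1/(8d)$ we have $\kappa=O(d^k)$ and $\Lip(T^\Delta)\ge2^{d-1}$. By Theorem~\ref{thm:main}, the Brenier map between the same densities has Lipschitz constant $d^{O(\log d)}$. The same separation holds for the spatial Lipschitz constants of the two straight-line velocity fields. Indeed, the KR field equals $T^\Delta(x)-x$ at $t=0$, and the Jacobian in the proof of Corollary~\ref{cor:stab} has norm at most $\Lambda$.

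\section{Discussion and future work}

The flow of least kinetic energy admits a polynomial regularity theory of the kind that \citet{MRZ} developed for triangular maps. In the class of Theorem~\ref{thm:upper}, its worst-case exponent equals that of the KR map for $d=2$ and is strictly smaller for every $d\ge3$.

Three questions remain open. First, we have found the exact exponent only for a uniform source, with $k\ge2$ and a compatible target between fixed constants. For general pairs we know only \eqref{eq:alpha}. Second, for fixed $\kappa$ our bound grows like $d^{O(\log d)}$, and our examples do not show that any growth in $d$ is needed in this regime. Third, the proof of Theorem~\ref{thm:main} handles the boundary by reflection. An extension to smooth convex domains would require control of the boundary terms in Lemma~\ref{lem:energy}.

\appendix
\section{Auxiliary results}

Let $w$ be a smooth convex function on $\R^d$ with $c_0^{-1}\le\det D^2w\le c_0$. Write $w^y$ for $w$ minus its tangent plane at $y$, and assume that the sections $S_h(y)=\{w^y<h\}$ are bounded. Constants, including those implicit in $\asymp$, depend only on $d$ and $c_0$. We use two standard facts \citep[Chapter 3]{Gut}. First,
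\begin{equation}\label{eq:S1}
|S_h(y)|\asymp h^{d/2}.
\end{equation}
Second, there are $c,q>0$ such that for $0\le r<r'\le1$,
\begin{equation}\label{eq:S2}
w^y(y')\le rh\quad\Longrightarrow\quad S_{c(r'-r)^qh}(y')\subset S_{r'h}(y).
\end{equation}
The next lemma follows from the critical density argument of \citet{CG}. We include a proof of the form that we need.

\begin{lemma}\label{lem:mv}
If $\psi>0$ is smooth and $w^{ij}\psi_{ij}\ge0$, then
\[
\sup_{S_{h/2}(y)}\psi\le\frac C{|S_h(y)|}\int_{S_h(y)}\psi .
\]
\end{lemma}

\begin{proof}
Let $\nu=qd/2$, and define $\gamma\in(0,1)$ by $(1-\gamma)^{-\nu}=9/8$. Let $y'$ maximize $(1-w^y/h)^\nu\psi$ over the closure of $S_h(y)$. Set $\theta=1-w^y(y')/h>0$, $t=c(\gamma\theta)^qh$ and $S=S_t(y')$. By \eqref{eq:S2}, $1-w^y/h\ge(1-\gamma)\theta$ on $S$. Hence $S\subset S_h(y)$ and $\psi\le\frac98\psi(y')$ on $S$.

The function
\[
\phi=\frac{w^{y'}}{2t}-\frac{\psi}{\psi(y')}+\frac58
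\]
is therefore nonnegative on $\partial S$, and $\phi(y')=-3/8$. Let $\Gamma$ be the subset of $S$ where $\phi\le0$ and $D^2\phi\ge0$. The Alexandrov--Bakelman--Pucci inequality, applied after normalizing $S$ by John's lemma, gives
\[
1\le C|S|\int_\Gamma\det D^2\phi .
\]
Since $w^{ij}\phi_{ij}\le d/(2t)$, the arithmetic-geometric mean inequality gives $\det D^2\phi\le c_0(2t)^{-d}$ on $\Gamma$. By \eqref{eq:S1}, $C|\Gamma|\ge t^{d/2}\asymp\theta^\nu|S_h(y)|$. As $\psi\ge\frac58\psi(y')$ on $\Gamma$, we conclude that
\[
2^{-\nu}\sup_{S_{h/2}(y)}\psi\le\theta^\nu\psi(y')\le\frac C{|S_h(y)|}\int_{S_h(y)}\psi .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:avg}
Let $r_1,\dots,r_d$ be the semi-axes of the John ellipsoid of $S_h(y)$. For every $s\ge0$,
\[
\frac1{|S_h(y)|}\int_{S_h(y)}\det(D^2w+sI)\asymp\prod_i\Big(1+\frac{sr_i^2}h\Big).
\]
\end{lemma}

\begin{proof}
After a rigid motion, the ellipsoid is centered at the origin and aligned with the axes. Let $v(z)=w^y(r_1z_1,\dots,r_dz_d)/h$. The set $\{v<1\}$ lies between the centered balls of radii $1$ and $d$. By \eqref{eq:S1}, $\prod_i(h/r_i^2)\asymp1$. Expanding in principal minors gives
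\[
\det(D^2w+sI)\asymp\det\big(D^2v+\diag(sr_i^2/h)\big)=\sum_{\mathcal I\subset\{1,\dots,d\}}\det D_{\mathcal I}^2v\,\prod_{i\notin\mathcal I}\frac{sr_i^2}h ,
\]
where $D^2_{\mathcal I}v$ is the Hessian in the variables indexed by $\mathcal I$. It suffices to show that $\int_{\{v<1\}}\det D_{\mathcal I}^2v\asymp1$ for each nonempty $\mathcal I$.

Slice $\{v<1\}$ by fixing the variables outside $\mathcal I$. On each slice, the integral of $\det D^2_{\mathcal I}v$ is the volume of the image of the partial gradient. By convexity, $\{v<2\}$ has diameter at most $4d$. Since $\det D^2v\le C$, Alexandrov's estimate bounds the distance from $\{v<1\}$ to $\{v=2\}$ from below. Hence $|\nabla v|\le C$ on $\{v<1\}$, which gives the upper bound.

For the lower bound, note that $\min v=0$, so $\{v<1/2\}$ contains a ball of radius $1/2$. On each slice that meets this ball, the gradient image contains a ball of radius $1/(4d)$. Fubini's theorem completes the proof.
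\end{proof}

\end{document}
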